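# On the Number of Function Values Needed for Smooth Convex Minimization at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how many exact function values are needed to find an $\epsilon$-approximate stationary point of a convex function of $n$ variables with Lipschitz continuous gradient and Hessian. For strongly convex functions, we show that the optimal number is $(1+o(1))\frac{n^2}{2\log n}\log\log(1/\epsilon)$, where first $\epsilon\to0$ and then $n\to\infty$. It is attained by Newton's method with reused finite-difference Hessians. Without strong convexity, for normalized problems with $n$ large and $\epsilon\le n^{-120}$, we prove a lower bound of $\Omega(n^2\log(1/\epsilon)/\log n)$. This is within a factor $\mathcal O(\log n)$ of the cost of a finite-difference cutting-plane method. Both lower bounds hold for randomized methods, even if each query may return any one linear combination of the function value and the entries of the gradient and Hessian at a point.

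**Keywords** Derivative-Free Optimization · Finite Differences · Newton's Method · Lower Complexity Bounds

## 1 Introduction

Finite differences make Newton-type methods available when some derivatives are not. Following Cartis, Gould and Toint [7], Grapiglia, Gonçalves and Silva [11] analyzed a cubic regularization method whose Hessians are built from gradient differences. It needs $\mathcal O(n\epsilon^{-3/2})$ function and gradient evaluations to reach $\|\nabla f(x)\|\le\epsilon$, and its local convergence is quadratic under strong convexity. The dependence on $n$ was later reduced by reusing each Hessian for several steps [1,8,9]. All these methods keep rebuilding a full Hessian approximation, each time at a cost of $n$ gradients or about $n^2/2$ function values. It is natural to ask whether this recurring expense is necessary.

The available lower bounds for exact function values account for it only once. Yao [17] proved a bound of order $n^2$ for the exact deterministic minimization of quadratics. For nonsmooth convex functions, Kerger [13] proved a deterministic bound of order $n^2/\log n$, which Zhang *et al.* [18] extended to randomized methods. These bounds do not grow as $\epsilon\to0$. Dorn *et al.* [10] obtained randomized lower bounds for convex quadratics, for which $\mathcal O(n^2)$ values always suffice. For general smooth convex functions at high accuracy, they gave a lower bound of the form dimension times logarithm and an upper bound of $\mathcal O(n^2\log(1/\epsilon))$. They left the joint dependence on $n$ and $\epsilon$ open.

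We show that, in the worst case, the price of a full Hessian must be paid repeatedly. Let $\mathcal C_n(\epsilon)$ be the optimal number of queries for functions with Lipschitz continuous gradient and Hessian and a minimizer in the unit ball. In the strongly convex case (with condition number bound larger than one), we prove that the lower and upper limits of $\mathcal C_n(\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$ are both

$$\frac{n^2}{2\log n}\left(1+\mathcal O\left(\frac{\log\log n}{\log n}\right)\right).\tag{1}$$

In the convex case, with both Lipschitz constants equal to one, $n$ large and $\epsilon\le n^{-120}$, we prove that

$$\frac{n^2\log(1/\epsilon)}{360\log n}\le\mathcal C_n(\epsilon)\le\mathcal O\left(n^2\log(1/\epsilon)\right).\tag{2}$$

This answers the question of [10] in this range of accuracies, up to a factor $\log n$ that we do not remove.

Our contribution is the lower bounds. The upper bound in (1) uses the classical device of reusing a derivative matrix, due to Shamanskii [16] and studied with finite differences by Brent [6]. A $\log\log(1/\epsilon)$ lower bound for second-order oracles was given in [3], but we know of no earlier one that captures the dependence on $n$ for function values.

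Both lower bounds come from one fact about random positive semidefinite matrices. With fewer than about $(n-k)^2/2$ adaptive linear measurements, one cannot exclude that the matrix has a uniformly random kernel of dimension $k$. A linear system with such a matrix almost never has an approximate solution. This fact can be viewed as a measure-theoretic form of the rank reduction of Barvinok [4] and Pataki [15]. Nearly singular random matrices were used for gradient lower bounds by Braverman *et al.* [5], and hiding a hard instance near the solution of another goes back to Nemirovski and Yudin [14].

Section 2 describes the oracle model and proves the result on random matrices. Sections 3 and 4 treat strongly convex and convex problems, respectively.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\|\cdot\|_F$ for the Frobenius norm. The coordinate vectors are $e_1,\dots,e_n$, and logarithms are natural. The sets of symmetric $m\times m$ matrices with trace one and trace zero are $\mathcal S_m$ and $\mathcal T_m$. They carry the Frobenius metric and have dimension $d_m:=m(m+1)/2-1$.

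## 2 Problem Formulation and Auxiliary Results

Given $L>0$ and $0\le\mu<M$, let $\mathcal F_n(\mu,M,L)$ be the class of twice continuously differentiable functions $f:\mathbb R^n\to\mathbb R$ with the following properties.

**A1** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.

**A2** $f$ has a minimizer $x^*$ with $\|x^*\|\le1$.

**A3** $\mu I\preceq\nabla^2f(x)\preceq MI$ for all $x$.

A *scalar query* consists of a point $x$ and coefficients $(\alpha,v,C)$. Its answer is the exact real number

$$\alpha f(x)+\langle v,\nabla f(x)\rangle+\operatorname{tr}\left(C\nabla^2f(x)\right).$$

A *method* selects each query as a Borel function of a random seed and the previous answers. We take it to be defined for all real answers.

Let $T_f(\epsilon)$ be the index of the first query point $x$ with $\|\nabla f(x)\|\le\epsilon$, where a returned point counts as one more query. Then $\mathcal C_n(\epsilon)$ is the least $T$ for which some method satisfies $\mathbb P(T_f(\epsilon)\le T)\ge1/2$ for every $f$ in the class. Our upper bounds are deterministic and use function values only.

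We first study a matrix problem. A *procedure* with input $A\in\mathcal S_n$ asks for the values of affine functionals of $A$, one at a time, and then returns a vector. Its choices are deterministic Borel functions of the previous answers.

Let $\Delta_m:=\{A\in\mathcal S_m:A\succeq0\}$. We use three probability measures on this set:

- $\omega_m$ is the uniform measure;
- $\nu_m$ is the normalized surface measure of the relative boundary $\partial\Delta_m$;
- $\omega_{m,k}$ is the law of $VAV^T$, where $A\sim\omega_{m-k}$ and $V$ is an independent, uniformly random $m\times(m-k)$ matrix with orthonormal columns.

The first lemma compares them.

**Lemma 1** *Let $m\ge2$.*

*(a) If a Borel function $g\ge0$ on $\mathcal S_m$ is constant along all lines parallel to some nonzero $H\in\mathcal T_m$, then $\int g\,d\omega_m\le m^3\int g\,d\nu_m$.*

*(b) There is a constant $K_m$ such that $\nu_m\le K_m\,\omega_{m,1}$.*

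*Proof* Every point of $\partial\Delta_m$ lies on a supporting hyperplane $\{A:v^TAv=0\}$ with $\|v\|=1$. The distance from $I/m$ to each of these hyperplanes is

$$\varrho=\frac{1/m}{\|vv^T-I/m\|_F}=\frac1{\sqrt{m(m-1)}}.$$

Write $A=(1-t)I/m+tB$ with $t\in[0,1]$ and $B\in\partial\Delta_m$. The volume element is then $\varrho\,t^{d_m-1}dt\,d\sigma(B)$, where $\sigma$ is surface measure. Hence

$$\operatorname{vol}(\Delta_m)=\varrho\,\sigma(\partial\Delta_m)/d_m,\tag{3}$$

and $A\sim\omega_m$ implies $B\sim\nu_m$.

The chords of $\Delta_m$ have length at most $\sqrt2$. The orthogonal projection along $H$ is nonexpansive and maps $\partial\Delta_m$ onto the projection $\Delta'$ of $\Delta_m$. Therefore,

$$\int_{\Delta_m}g\le\sqrt2\int_{\Delta'}g\le\sqrt2\int_{\partial\Delta_m}g\,d\sigma.$$

Part (a) follows from (3), since $\sqrt2\,d_m/\varrho\le m^3$.

By Weyl's integration formula [2, Section 4.1], the ordered eigenvalues of $A\sim\omega_m$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)$ on the simplex. The eigenvalues $\beta_i$ of $B$ satisfy $\lambda_i=(1-t)/m+t\beta_i$ and $\beta_m=0$. The Jacobian of this substitution depends only on $t$. Thus, $(\beta_1,\dots,\beta_{m-1})$ has density proportional to

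$$\Big(\prod_{i<m}\beta_i\Big)\prod_{i<j<m}(\beta_i-\beta_j).$$

Under $\omega_{m,1}$, the density has the same form without the first factor, which is at most one. Both measures are invariant under orthogonal conjugation, so (b) holds. □

Repeating this comparison lowers the rank further.

**Lemma 2** *Let $1\le k\le n-1$. There exist a constant $K=K(n,k)$ and an orthogonally invariant probability measure $\pi_k$ on the matrices of rank $n-k$ in $\Delta_n$ such that*

$$\int g\,d\omega_n\le K\int g\,d\pi_k\tag{4}$$

*for every Borel function $g\ge0$ that is invariant under translations by a subspace $\mathcal L\subset\mathcal T_n$ of codimension less than $d_{n-k+1}$. For $k=1$, one can take $K=n^3$.*

*Proof* For $k=1$, take $\pi_1=\nu_n$ and apply Lemma 1.

For $k\ge2$, take $\pi_k=\omega_{n,k}$. Fix $0\le j<k$ and an $n\times(n-j)$ matrix $V$ with orthonormal columns. The space $V\mathcal T_{n-j}V^T$ has dimension $d_{n-j}\ge d_{n-k+1}$, so it contains a nonzero element of $\mathcal L$. Hence Lemma 1 applies to $A\mapsto g(VAV^T)$. Averaging over $V$, we get

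$$\int g\,d\omega_{n,j}\le(n-j)^3K_{n-j}\int g\,d\omega_{n,j+1}.$$

Since $\omega_{n,0}=\omega_n$, these inequalities give (4). □

The next lemma extends (4) to adaptive queries. A small perturbation is included because $\pi_k$ is singular and procedures may be discontinuous.

**Lemma 3** *Consider a procedure with $\ell<d_{n-k+1}$ queries, and let $\mathcal E\subset\mathcal S_n$ be the set of inputs whose answers belong to a given Borel set. Let $A\sim\omega_n$ and $B\sim\pi_k$. Let $Z$ be independent of both and uniform on $\{Z\in\mathcal T_n:\|Z\|_F\le\tau\}$, with $\tau>0$. Then*

$$\mathbb P(A+Z\in\mathcal E)\le K\,\mathbb P(B+Z\in\mathcal E).\tag{5}$$

*Proof* Apply Gram–Schmidt to the queries as they are made, replacing a redundant query by a new orthogonal one. The new answers determine the old ones. We may therefore assume that the answers on input $X$ are $y_i=\operatorname{tr}(C_iX)$, where $C_1,\dots,C_\ell\in\mathcal T_n$ are orthonormal and $C_i$ depends on $y_1,\dots,y_{i-1}$.

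The inputs with answers $y\in\mathbb R^\ell$ form an affine subspace $F(y)$ of codimension $\ell$. Suppose that $X$ has density $\rho$. Applying Fubini's theorem successively to $y_1,\dots,y_\ell$, we see that the answers have density $y\mapsto\int_{F(y)}\rho$.

Let $\varphi$ be the density of $Z$, and define

$$g_y(S):=\int_{F(y)}\varphi(X-S)\,dX.$$

The answers on $A+Z$ and on $B+Z$ have densities $\int g_y\,d\omega_n$ and $\int g_y\,d\pi_k$ at $y$, respectively. Since $g_y$ is invariant under translations parallel to $F(y)$, Lemma 2 applies to it for every $y$. Integration in $y$ gives (5). □

We can now state the result on which both lower bounds rest. Define

$$N_k:=d_{n-k+1}-n=\frac{(n-k+1)(n-k+2)}2-n-1.\tag{6}$$

**Theorem 1** *Let $n\ge3$, $1\le k\le n-1$, $\|b\|=1$ and $A\sim\omega_n$. If a procedure makes fewer than $N_k$ queries and returns $\hat x$, then, for all $\eta>0$,*

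$$\mathbb P(\|A\hat x-b\|\le\eta)\le K'\eta^k,\tag{7}$$

*where $K'$ depends only on $n$ and $k$. For $k=1$, one can take $K'=n^4$.*

*Proof* Extend the procedure by querying the $n$ entries of $A\hat x$. It then makes fewer than $d_{n-k+1}$ queries. For any $R>0$, its answers decide whether the input belongs to

$$\mathcal E_R:=\{X:\|X\hat x(X)-b\|\le\eta,\ \|\hat x(X)\|\le R\}.$$

Let $B$ and $Z$ be as in Lemma 3, and let $\Pi$ be the orthogonal projector onto $\ker B$. If $B+Z\in\mathcal E_R$, then $\Pi B=0$ gives

$$\|\Pi b\|\le\|\Pi((B+Z)\hat x-b)\|+\|\Pi Z\hat x\|\le\eta+\tau R.$$

Hence, by (5),

$$\mathbb P(A+Z\in\mathcal E_R)\le K\,\mathbb P(\|\Pi b\|\le\eta+\tau R).$$

Since $A$ has a density, the law of $A+Z$ tends to that of $A$ in total variation as $\tau\to0$. Letting $\tau\to0$ and then $R\to\infty$, we obtain

$$\mathbb P(\|A\hat x-b\|\le\eta)\le K\,\mathbb P(\|\Pi b\|\le\eta).$$

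The kernel of $B$ is a uniformly random $k$-dimensional subspace. Thus, $\|\Pi b\|^2$ has the $\mathrm{Beta}(k/2,(n-k)/2)$ distribution, which gives (7).

For $k=1$, $\|\Pi b\|$ is distributed as the absolute value of one coordinate of a random unit vector. That coordinate has density at most $\sqrt{n/(2\pi)}$. The bound is therefore at most $n^3\sqrt n\,\eta\le n^4\eta$. □

The set $\{A\in\Delta_n:A\succeq sI\}$ equals $sI+(1-ns)\Delta_n$ for $s\le1/n$. Consequently,

$$\omega_n\left(A\succeq n^{-4}I\right)=(1-n^{-3})^{d_n}\ge1/2.\tag{8}$$

**Corollary 1** *Let $n\ge3$ and $\|b\|=1$. Suppose that, for every $f(x)=\frac12\langle Ax,x\rangle-\langle b,x\rangle$ with $n^{-4}I\preceq A\preceq I$, a method returns a point with gradient norm at most $n^{-4}/5$ with probability at least $1/2$. Then, in the worst case, it first makes at least $N_1=n(n-1)/2-1$ scalar queries.*

*Proof* Scalar queries are affine in $A$. For $A\sim\omega_n$, the method succeeds with probability at least $1/4$, by (8). With fewer than $N_1$ queries, Theorem 1 would bound this probability by $1/5$ for every seed. □

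Thus, full interpolation, which takes $(n+1)(n+2)/2$ values, is optimal on these quadratics up to $\mathcal O(n)$ values. Our last auxiliary result allows us to charge this cost many times.

**Lemma 4** *Let $\xi_1,\xi_2,\dots$ be independent random matrices. For $j\ge0$, let $f_j\in C^2$ and a closed ball $D_j$ be determined by $\xi_1,\dots,\xi_j$, with $D_0\supset D_1\supset\cdots$. Let $f\in C^2$ agree with $f_j$ outside $D_j$ for every $j$. Suppose that, for every $j\ge1$ and every fixed $\xi_1,\dots,\xi_{j-1}$:*

*(i) $f_j$ depends affinely on $\xi_j$;*

*(ii) every procedure with fewer than $N$ affine queries to $\xi_j$ returns a point of $D_j$ with probability at most $p_j$.*

*Run a method on $f$, and let $t_j\le\infty$ be the index of its first query point in $D_j$. Call stage $j$ short if $t_{j-1}<\infty$ and $t_j<t_{j-1}+N$. Then stage $j$ is short with probability at most $Np_j$.*

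*Proof* The runs on $f$ and on $f_j$ have the same query points up to and including index $t_j$. Fix the seed and $\xi_1,\dots,\xi_{j-1}$. This fixes $t_{j-1}$ and all answers before that index. We may assume that $t_{j-1}$ is finite.

Continue the run on $f_j$. By (i), for $0\le i<N$, the point with index $t_{j-1}+i$ is the output of a procedure with $i$ affine queries to $\xi_j$. If stage $j$ is short, one of these $N$ points lies in $D_j$. The claim follows from (ii) and the union bound. □

Both constructions below use the same perturbation. Fix a smooth cutoff $\chi(u)=\chi_0(\|u\|^2)$, with $\chi_0$ independent of $n$, that equals one for $\|u\|\le1/2$ and zero for $\|u\|\ge3/4$. Define

$$P_{W,\beta}(u):=\chi(u)\left(\tfrac12\langle Wu,u\rangle-\beta\langle e_1,u\rangle\right).$$

This function is affine in the symmetric matrix $W$. There is an absolute constant $C_0\ge1$ such that

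$$\|\nabla^iP_{W,\beta}(u)\|\le C_0\quad\text{for }0\le i\le3,\ \|W\|\le1,\ 0\le\beta\le1.\tag{9}$$

## 3 Strongly Convex Problems

In this section, $\mu>0$. We begin with the method that gives the upper bound. For $h>0$, let

$$[g_h(x)]_i:=\frac{f(x+he_i)-f(x)}h,$$

$$[B_h(x)]_{ij}:=\frac{f(x+he_i+he_j)-f(x+he_i)-f(x+he_j)+f(x)}{h^2}.$$

These approximations use $n+1$ and $(n+1)(n+2)/2$ function values, respectively. The entry $[B_h(x)]_{ij}$ is the average of $\partial_{ij}f(x+se_i+te_j)$ over $(s,t)\in[0,h]^2$. Hence A3 and A1 give

$$\|g_h(x)-\nabla f(x)\|\le\frac{\sqrt nMh}2,\qquad\|B_h(x)-\nabla^2f(x)\|\le nLh.\tag{10}$$

---

**Algorithm 1.** Newton's Method with Reused Finite-Difference Hessians

**Step 0.** Given $\mu,M,L$ and an integer $m\ge1$, set $x:=0$ and $r:=1$.

**Step 1.** While $16Lr>\mu$, set $h:=\mu r/(\sqrt nM)$, $x:=x-g_h(x)/M$ and $r:=(1-\mu/(2M))r$.

**Step 2.** Set $\delta:=8Lr/\mu$ and $B:=B_{r/n}(x)$.

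**Step 3.** For $i=0,\dots,m-1$, set $h:=2Lr^2\delta^i/(\sqrt nM)$ and $x:=x-B^{-1}g_h(x)$.

**Step 4.** Set $r:=\delta^mr$ and go to Step 2.

---

**Lemma 5** *Suppose that A1–A3 hold with $\mu>0$. Then, as $\epsilon\to0$, Algorithm 1 satisfies*

$$T_f(\epsilon)\le\frac{(n+1)(n+2)/2+m(n+1)}{\log(m+1)}\log\log(1/\epsilon)+\mathcal O(1),\tag{11}$$

*where the last term depends only on $n,m,\mu,M$ and $L$.*

*Proof* We show that $\|x-x^*\|\le r$ after every assignment to $r$. Initially, this is A2. In Step 1, an exact gradient step would multiply the distance to $x^*$ by at most $1-\mu/M$. By (10), the finite-difference error adds at most $\mu r/(2M)$. So Step 1 preserves the bound, and it ends after $\mathcal O(1)$ evaluations.

In Step 2, we have $\delta\le1/2$ and $\|B-\nabla^2f(x)\|\le Lr\le\mu/16$. In particular, $\|B^{-1}\|\le2/\mu$. Suppose that the current point $y$ in Step 3 satisfies $\|y-x^*\|\le\delta^ir$. Write $\nabla f(y)=H(y-x^*)$, where $H$ is the average Hessian on the segment $[x^*,y]$. This segment is within distance $2r$ of the point where $B$ was computed, so $\|B-H\|\le3Lr$. The next point $y^+$ then satisfies

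$$\begin{aligned}\|y^+-x^*\|&\le\frac2\mu\Big(\|B-H\|\,\|y-x^*\|+\|g_h(y)-\nabla f(y)\|\Big)\\&\le\frac2\mu\left(3Lr^2\delta^i+Lr^2\delta^i\right)=\delta^{i+1}r.\end{aligned}$$

Thus, Step 4 also preserves the bound.

Each cycle replaces $\delta$ by $\delta^{m+1}$. After $t$ cycles,

$$\|\nabla f(x)\|\le Mr\le\frac{M\mu}{8L}\,2^{-(m+1)^t}.$$

A cycle uses at most $(n+1)(n+2)/2+m(n+1)$ values, and (11) follows. □

The following theorem gives the corresponding lower bound.

**Theorem 2** *Let $0<\mu<M$, $L>0$, $n\ge3$ and $1\le k\le n-1$, with $N_k\ge1$. Set $a:=3+n(n+1)/k$. There exist $r_0\in(0,1/2]$ and a random $f\in\mathcal F_n(\mu,M,L)$ such that, for every method, with probability at least $3/4$,*

$$T_f\big(\mu\,r_0^{\,a^J}\big)\ge JN_k\quad\text{for all }J\ge1.\tag{12}$$

*Proof* Let $r_j:=r_0^{\,a^j}$. Since $a\ge4$, we have $\sum_{j\ge0}r_j\le2r_0$. We take $r_0\le1/2$ small enough that

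$$2C_0r_0\le\min\{L,(M-\mu)/2\}\quad\text{and}\quad r_0^2/\mu+r_0^3<1/2.\tag{13}$$

One more smallness condition is imposed below.

Let $W_1,W_2,\dots$ be independent and uniform on the Frobenius unit ball of $\mathcal T_n$. Put $\lambda:=(\mu+M)/2$, $f_0(x):=\lambda\|x\|^2/2$, $A_0:=\lambda I$ and $z_0:=0$. For $j\ge1$, writing $r=r_{j-1}$, define

$$f_j(x):=f_{j-1}(x)+r^4P_{W_j,1}\left(\frac{x-z_{j-1}}r\right),$$

$$A_j:=A_{j-1}+r^2W_j,\qquad z_j:=z_{j-1}+r^3A_j^{-1}e_1.$$

Let $D_j$ be the closed ball with center $z_j$ and radius $r_j$.

By (13), we have $\mu I\preceq A_j\preceq MI$, and $D_j$ lies in the open ball with center $z_{j-1}$ and radius $r/2$. The cutoff equals one on that ball. By induction,

$$\nabla f_j(x)=A_j(x-z_{j-1})-r^3e_1=A_j(x-z_j)\quad\text{for }x\in D_j.\tag{14}$$

By (9), the $i$-th derivative of $f_j-f_{j-1}$ has norm at most $C_0r_{j-1}^{4-i}$ for $0\le i\le3$. Hence $f_j$ and its first two derivatives converge uniformly to those of a function $f$, which satisfies A1 and A3 by (13). The limit of the points $z_j$ belongs to $D_0$ and is stationary for $f$, so A2 holds. Moreover, $f=f_j$ outside $D_j$.

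We now apply Lemma 4 with $\xi_j=W_j$ and $N=N_k$. Condition (i) is immediate. To check (ii), fix $W_1,\dots,W_{j-1}$. The matrix $\hat A:=A_j/(n\lambda)$ is uniform on a Frobenius ball of radius $r^2/(n\lambda)$ contained in $\Delta_n$. Its density with respect to $\omega_n$ is therefore at most $Cr^{-2d_n}$. Here and below, $C$ denotes a constant depending only on $n,k,\mu$ and $M$.

If $x\in D_j$, then by (14) the vector $\hat x:=n\lambda(x-z_{j-1})/r^3$ satisfies

$$\|\hat A\hat x-e_1\|=r^{-3}\|A_j(x-z_j)\|\le Mr^{a-3}.$$

By Theorem 1 and the identity $2d_n=n(n+1)-2$, condition (ii) holds with

$$p_j=Cr^{k(a-3)-2d_n}=Cr_{j-1}^2.$$

Choose $r_0$ so small that $N_k\sum_jp_j\le1/4$. Then, with probability at least $3/4$, no stage is short, and $t_J\ge JN_k$ for every $J$.

Finally, if $x\notin D_J$, the strong convexity of $f_J$ gives

$$\|\nabla f(x)\|=\|\nabla f_J(x)\|\ge\mu\|x-z_J\|>\mu r_J.$$

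Thus, $T_f(\mu r_J)\ge t_J$, which proves (12). □

Together, the two bounds determine the leading constant.

**Corollary 2** *Let $0<\mu<M$ and $L>0$. For the class $\mathcal F_n(\mu,M,L)$, the lower and upper limits of $\mathcal C_n(\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$ are both of the form (1) as $n\to\infty$, with an absolute implied constant.*

*Proof* The largest $J$ with $\epsilon\le\mu r_0^{\,a^J}$ is $\log\log(1/\epsilon)/\log a+\mathcal O(1)$. By Theorem 2 and Lemma 5, both limits lie between

$$\frac{N_k}{\log(3+n(n+1)/k)}\qquad\text{and}\qquad\frac{(n+1)(n+2)/2+m(n+1)}{\log(m+1)}.$$

Take $k=m=\lceil n/\log n\rceil$. Both numerators are $\frac{n^2}2(1+\mathcal O(1/\log n))$, and both denominators are $\log n+\mathcal O(\log\log n)$. □

*Remark 1* A gradient amounts to $n$ scalar queries. In the same asymptotic sense, every method therefore needs at least $(1-o(1))\frac n{2\log n}\log\log(1/\epsilon)$ function and gradient evaluations on this class. Theorem 4 and Lemma 5 of [11] give a local bound of $\mathcal O(n\log\log(1/\epsilon))$ evaluations. As $\epsilon\to0$, no method can improve on that bound by more than a factor $\mathcal O(\log n)$.

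## 4 Convex Problems

When $\mu=0$, we can erase all the curvature near the minimizer and insert an entirely new matrix. The next lemma does the erasing.

**Lemma 6** *Let $sI\preceq A\preceq I$, with $s>0$. There is a smooth convex function $G_A$ that equals $\frac12\langle Au,u\rangle$ for $\|u\|\ge1/2$, is constant for $\|u\|\le\sqrt{s/8}$, and satisfies*

$$\|\nabla^2G_A\|\le C_1,\qquad\|\nabla^3G_A\|\le C_1s^{-1/2},$$

*where $C_1$ is an absolute constant.*

*Proof* Fix a smooth, convex, nondecreasing function $\phi$ that is constant on $(-\infty,1/2]$ and satisfies $\phi(t)=t$ for $t\ge1$. With $v:=s/8$, define

$$G_A(u):=v\,\phi\left(\frac{\langle Au,u\rangle}{2v}\right).$$

This function is convex. The argument of $\phi$ is at least $1$ for $\|u\|\ge1/2$, and at most $1/2$ for $\|u\|\le\sqrt v$. Differentiation gives

$$\|\nabla^2G_A\|\le\phi'+\phi''\frac{\|Au\|^2}v,\qquad\|\nabla^3G_A\|\le3\phi''\frac{\|Au\|}v+|\phi'''|\frac{\|Au\|^3}{v^2}.$$

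Wherever $\phi''$ or $\phi'''$ is nonzero, we have $\|Au\|^2\le\langle Au,u\rangle\le2v$. The bounds follow. □

**Theorem 3** *There is an absolute constant $n_0$ such that, for every $n\ge n_0$, there is a random $f\in\mathcal F_n(0,1,1)$ with the following property. For every method and every $0<\epsilon\le n^{-120}$, with probability at least $1-2/n$,*

$$T_f(\epsilon)\ge\frac{n^2\log(1/\epsilon)}{360\log n}.\tag{15}$$

*Proof* Put $s:=n^{-4}$ and $\theta:=n^{-15}$. Choose $n_0\ge5$ so that, for $n\ge n_0$,

$$C_0\theta\le s,\qquad s+\theta<\sqrt{s/8},\qquad(C_0+C_1)n^2\theta\le1.\tag{16}$$

Let $A_1,A_2,\dots$ be independent, with law $\omega_n$ conditioned on $A\succeq sI$. Set $A_0:=I/n$, $z_0:=0$ and $f_0(x):=\frac\theta2\langle A_0x,x\rangle$.

We construct smooth convex functions $f_j$, and closed balls $D_j$ with centers $z_j$ and radii $\theta^j$, such that

$$f_j(x)=c_j+\frac{\theta^{j+1}}2\langle A_j(x-z_j),x-z_j\rangle\quad\text{on }D_j\tag{17}$$

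for some constant $c_j$. This holds for $j=0$. Given $f_{j-1}$, write $u:=(x-z_{j-1})/\theta^{j-1}$. Let $f_j=f_{j-1}$ outside $D_{j-1}$, and let

$$f_j(x):=c_{j-1}+\theta^{3j-2}\left[G_{A_{j-1}}(u)+\theta P_{A_j,s^2}(u)\right]\quad\text{on }D_{j-1}.\tag{18}$$

The right-hand side equals $f_{j-1}(x)$ for $3/4\le\|u\|\le1$, so $f_j$ is smooth. For $\|u\|\le1/2$, both terms in the bracket have positive semidefinite Hessians. For $1/2\le\|u\|\le1$, the Hessian of the bracket is at least $(s-C_0\theta)I\succeq0$. Thus, $f_j$ is convex.

For $\|u\|\le\sqrt{s/8}$, the bracket is a constant plus $\theta\left(\frac12\langle A_ju,u\rangle-s^2\langle e_1,u\rangle\right)$. This quadratic has minimizer $u_j:=s^2A_j^{-1}e_1$, and $\|u_j\|\le s$. Set $z_j:=z_{j-1}+\theta^{j-1}u_j$. Then $D_j$ corresponds to $\|u-u_j\|\le\theta$, which lies in the region $\|u\|<\sqrt{s/8}$ by (16). This proves (17) and the inclusion $D_j\subset D_{j-1}$.

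By (9), (16), (18) and Lemma 6, on $D_{j-1}$ we have

$$\|\nabla^2f_j\|\le(C_0+C_1)\theta^j\le1,\qquad\|\nabla^3f_j\|\le(C_0+C_1)n^2\theta\le1.$$

By induction, every $f_j$ satisfies A1 and A3 with $L=M=1$ and $\mu=0$. The differences $f_j-f_{j-1}$ are supported in $D_0$, and their Hessians have summable uniform norms. Hence $f_j$ and its first two derivatives converge uniformly to those of a function $f$ satisfying A1 and A3. The point $\lim_jz_j\in D_0$ is stationary for $f$, so A2 holds. Also, $f=f_j$ outside $D_j$.

We apply Lemma 4 with $\xi_j=A_j$ and $N=N_1$, noting that $n^2/3\le N_1\le n^2/2$. Condition (i) follows from (18). If $x\in D_j$, then

$$\|A_j(u/s^2)-e_1\|\le\|u-u_j\|/s^2\le\theta/s^2=n^{-7}.$$

By (8), the law of $A_j$ is at most $2\omega_n$. Theorem 1 with $k=1$ therefore gives condition (ii) with $p_j=2n^{-3}$.

Each stage is thus short with probability at most $1/n$. Fix $J\ge1$. By Markov's inequality, with probability at least $1-2/n$, at most $J/2$ of the first $J$ stages are short. In that case,

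$$t_J\ge JN_1/2\ge Jn^2/6.\tag{19}$$

The derivative of $f_J$ along any ray from $z_J$ is nondecreasing. By (17), every $x\notin D_J$ satisfies

$$\|\nabla f(x)\|=\|\nabla f_J(x)\|\ge s\theta^{2J+1}>\theta^{2J+2}.$$

Take $J:=\lfloor\log(1/\epsilon)/(30\log n)\rfloor-1$. Then $\epsilon\le\theta^{2J+2}$, so $T_f(\epsilon)\ge t_J$. Since $\epsilon\le n^{-120}$, we also have $J\ge\log(1/\epsilon)/(60\log n)$. Now (15) follows from (19). □

The upper bound in (2) is known [10]. We include a short proof for completeness.

**Corollary 3** *For the class $\mathcal F_n(0,1,1)$, with $n\ge n_0$ and $0<\epsilon\le n^{-120}$, both inequalities in (2) hold.*

*Proof* The lower bound follows from Theorem 3.

For the upper bound, let $\alpha:=\epsilon^2/8$ and start from the unit ball. At the centroid $c$ of the current set, use $n+1$ values to compute $g$ with $\|g-\nabla f(c)\|\le\alpha$. If $g=0$, then $c$ is an $\epsilon$-approximate stationary point. Otherwise, discard the points $x$ with $\langle g,x-c\rangle>0$. By convexity, they satisfy $f(c)\le f(x)+2\alpha$.

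A half-space whose boundary passes through the centroid contains at most a fraction $1-1/e$ of the volume of a convex body [12]. After $\mathcal O(n\log(1/\alpha))$ cuts, some point $x=(1-\alpha)x^*+\alpha y$ with $\|y\|\le1$ must therefore have been discarded. Such a point satisfies $f(x)\le f(x^*)+2\alpha$. For the centroid $c$ at which it was discarded,

$$\|\nabla f(c)\|^2\le2\left(f(c)-f(x^*)\right)\le8\alpha=\epsilon^2.\qquad\square$$

*Remark 2* Under A3, $f(x)-f(x^*)\le\epsilon$ implies $\|\nabla f(x)\|\le\sqrt{2M\epsilon}$. Hence Theorems 2 and 3 also give lower bounds for the functional residual, with $\epsilon$ replaced by $\sqrt{2M\epsilon}$.

## 5 Conclusion

We proved lower bounds for randomized methods that minimize convex functions with Lipschitz continuous gradient and Hessian from exact scalar queries. Under strong convexity, Newton's method with one finite-difference Hessian for every $\lceil n/\log n\rceil$ steps is optimal as $\epsilon\to0$, up to a factor that tends to one as $n\to\infty$. Without strong convexity, for normalized problems with $n$ large and $\epsilon\le n^{-120}$, the complexity lies between constant multiples of $n^2\log(1/\epsilon)/\log n$ and $n^2\log(1/\epsilon)$. We did not try to optimize the exponent $120$, and the remaining factor $\log n$ is an open problem.

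## References

1. Adil, D., Bullins, B., Sidford, A., Zhang, C.: Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786 (2025)
2. Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press (2010)
3. Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Mathematical Programming 178, 327–360 (2019)
4. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete & Computational Geometry 13, 189–202 (1995)
5. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. Conference on Learning Theory (2020)
6. Brent, R.P.: Some efficient algorithms for solving systems of nonlinear equations. SIAM Journal on Numerical Analysis 10, 327–344 (1973)
7. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. SIAM Journal on Optimization 22, 66–86 (2012)
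8. Doikov, N., Chayti, E.M., Jaggi, M.: Second-order optimization with lazy Hessians. arXiv:2212.00781 (2022)
9. Doikov, N., Grapiglia, G.N.: First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412 (2023)
10. Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., Gasnikov, A.: Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026)
11. Grapiglia, G.N., Gonçalves, M.L.N., Silva, G.N.: A cubic regularization of Newton's method with finite difference Hessian approximations. Numerical Algorithms 90, 607–630 (2022)
12. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10, 1257–1261 (1960)
13. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
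14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
15. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Mathematics of Operations Research 23, 339–358 (1998)
16. Shamanskii, V.E.: A modification of Newton's method. Ukrainian Mathematical Journal 19, 118–122 (1967)
17. Yao, A.C.: On computing the minima of quadratic forms. ACM Symposium on Theory of Computing (1975)
18. Zhang, H., Zhang, C., Qi, Z., Lin, Z.: Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558 (2026)
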